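# The Reference Policy in Successor Uncertainties: Exponential Exploration Time and a Minimax Remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

Successor Uncertainties (SU; Janz et al., 2019) explores by acting greedily on a Gaussian sample of the Q function of one reference policy. Its existing guarantee concerns a single decision: on a binary tree, with uniformly collected data, the correct action is likely to have probability above one half. We analyse the whole learning process. Collecting its own data, exact tabular SU solves the undiscounted tree of size $L$ in between $(4/3-o(1))^L$ and $(16/9)^L$ episodes, with analogous bounds for every positive discount factor. SU is thus exponentially faster than factorised models, but is itself exponentially slow. We trace the failure to the choice of reference policy, and show that changing this choice alone gives $O(L\log^2L)$ episodes. With smoothed and batched estimates, the resulting algorithm has regret $\tilde O(\sqrt{H^3SAK})$ in every episodic tabular problem. This is minimax optimal up to logarithms for every number of episodes $K$.

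## 1 Introduction

Randomised value functions explore by sampling a Q function and following it for an episode. Methods with regret guarantees typically solve a new planning problem for each sample. SU avoids this cost: it evaluates a single *reference policy*, after which sampling a Q function is a matrix–vector product. We ask whether such an algorithm can explore efficiently.

Janz et al. (2019) study this question on a binary tree of size $L$. Their proposition 1 shows that factorised symmetric models succeed with probability at most $2^{-L}$ per episode. Their proposition 3 shows that SU likely favours the correct action in a frequently visited state, assuming all earlier exploration was uniform. It gives no margin, and no bound on the time SU needs. We go beyond these results as follows:

1. We remove the assumption of uniform exploration, quantify the margin, and prove that SU improves on $2^L$ by an exponential factor (theorem 1).
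2. We prove that SU nevertheless needs exponentially many episodes (theorem 1). Correlated Q values, propagation of uncertainty and posterior sampling policy matching are therefore jointly insufficient for efficient exploration.
3. We show that an optimistic reference policy makes the time nearly linear (theorem 3).
4. We extend the guarantee from the tree to all finite-horizon tabular problems, obtaining near-minimax regret with no burn-in (theorem 4).

## 2 Background

We consider finite acyclic Markov decision processes (MDPs). An episode starts in $s_0$ and lasts at most $H$ steps. Each of the $N$ state-action pairs $z=(s,a)$ produces an outcome $(r,s')\sim\mathcal T(z)$, where $s'$ is terminal or comes after $s$ in a fixed ordering of the states. Functions of the state are zero at terminal states.

Rewards are non-negative and total at most one. Formally, some function $U$ with values in $[0,1]$ satisfies $r+U(s')\le U(s)$ almost surely for every pair. A finite-horizon MDP takes this form after rescaling rewards and including time in the state. We write $V^\pi$, $V^\star$ and $Q^\star$ for the true value functions.

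With one-hot embeddings, SU gives each reward a $\mathcal N(0,\theta)$ prior and a Gaussian likelihood of variance $\beta$. Let $\kappa=\beta/\theta$. After observing rewards $r_1,\dots,r_n$ at $z$, the posterior is

$$w(z)\sim\mathcal N(\mu(z),\sigma(z)^2),\qquad \mu(z)=\frac{\sum_i r_i}{n+\kappa},\qquad \sigma(z)^2=\frac{\beta}{n+\kappa},\tag{1}$$

independently across pairs. Transitions are modelled by their empirical frequencies, and an unobserved pair has no successor.

For a reference policy $\pi$, the successor features $\psi^\pi(z)$ are the expected visit counts in this model, starting from $z$ and discounted by $\gamma$. In each episode SU draws a fresh $w$ and follows the greedy policy $\hat\pi$ of $\hat Q(z)=\langle\psi^\pi(z),w\rangle$. The next reference policy is the average of the greedy policies:

$$\pi_{\rm next}(a\mid s)=\mathbb P_w(\hat\pi(s)=a).\tag{2}$$

We call this algorithm, started from the uniform reference policy, *exact SU*. Its samples are Q functions of $\pi$ in a random MDP. Hence, as Janz et al. observe, it propagates uncertainty and matches the posterior sampling policy in the sense of their definitions 1 and 2.

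For $\gamma=1$, let $d^\pi$ be the vector of expected visit counts from $s_0$ in the model. The policy improvement theorem gives, for every $w$,

$$\langle d^{\hat\pi},w\rangle\ge\langle d^\pi,w\rangle.\tag{3}$$

The *binary tree MDP* has levels $0,\dots,L-1$ and actions UP and DOWN, whose labels are randomised at each level. DOWN ends the episode and UP leads to the next level. UP at level $L-1$ ends the episode with reward one, and all other rewards are zero. Let $T$ be the first episode in which this reward is obtained.

## 3 Exploration under an averaged reference policy

At the start of an episode $t\le T$, let $a_k$ and $b_k$ count the earlier UP and DOWN moves at level $k$, and put $n_k=a_k+b_k$. Then $n_0=t-1$, $n_{k+1}=a_k$ and $a_{L-1}=0$.

**Theorem 1.** *For each $\gamma\in(0,1]$ there is $q_\gamma>1/2$, with $q_1=9/16$, such that the following holds. Fix $\varepsilon>0$ and run exact SU on the tree, with $\kappa=o(L)$ and $\log(1+1/\kappa)=o(\sqrt L)$. There is $m=O((\log L+\kappa)^3(1+\kappa^{-2}))$ such that, with probability tending to one as $L\to\infty$:*

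*(i) in every episode $t\le T$, every level $k\ge1$ with $n_k\ge m$ satisfies*

$$q_\gamma\le\frac{a_k}{n_k}\le\frac{2+\gamma^2}{4}+\varepsilon;$$

*(ii) the time to the first reward satisfies*

$$\Big(\frac{2+\gamma^2}{4}+\varepsilon\Big)^{-L}\le T\le q_\gamma^{-L}.$$

The conditions cover all fixed $\theta$ and $\beta$, as well as priors that widen polynomially with $L$. As $\gamma\to0$ the model becomes factorised, and the base of the lower bound tends to $2$, in agreement with proposition 1 of Janz et al.

Until a reward is seen, the difference between the two Q values at a level is a centred, non-degenerate Gaussian. Rule (2) therefore keeps the reference policy uniform. Let $x_k$ and $y_k$ be the variances of the Q values of UP and DOWN at level $k$. Let $p_k$ be the probability of choosing UP there, given the data and given that the current episode reaches level $k$. We have $p_0=1/2$. The next lemma adds a margin and a converse to lemma 4 of Janz et al.

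**Lemma 2.** *For $k\ge1$, put*

$$\rho_k=\frac{\gamma\,(x_k-y_k)}{2\sqrt{(x_k+y_k)(x_{k-1}+y_{k-1})}}.$$

*If $x_k\ge y_k$, then $p_k\ge\frac12+\frac1\pi\arcsin\rho_k$. If $x_k\le y_k$, the reverse inequality holds.*

The converse explains the failure. SU favours UP only while UP is the more uncertain action. Each step of the uniform reference policy multiplies downstream variance by $\gamma^2/4$, so the unexplored part of the tree soon becomes invisible. DOWN must then receive a constant share of the visits at each well-visited level, and the counts decay geometrically with depth. Appendix A proves both results.

Theorem 1 concerns the exact model, which is the one Janz et al. analyse. Their experiments use learnt embeddings and a limited number of gradient steps, and we make no claim about that implementation.

## 4 Successor Uncertainties with an optimistic reference policy

### 4.1 Q function model definition

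**Definition 1 (Optimistic reference policy).** The optimistic reference policy is the optimal policy of the transition model for the reward $\mu+\sigma$, computed by backward induction.

All ties are broken by a fixed ordering of the actions. The agent still draws $w$ from (1) and acts greedily on $\langle\psi^\pi(z),w\rangle$. Optimism only selects which successor features are used. In particular, all Q values have mean zero until a reward is observed. We take $\gamma=1$ from now on.

For stochastic MDPs we make two further changes, and call the resulting algorithm SU$^+$.

- **Batching.** The outcomes of each pair are split into consecutive batches of sizes $1,2,4,\dots$. The posterior (1) and the transition model use the last completed batch. Its size is $n(z)$, which is zero if there is no such batch.
- **Smoothing.** The model moves from $z$ to each of the $n(z)$ recorded successors with probability $1/(n(z)+1)$. With the remaining probability it moves to an unseen state $\bot$, shared by all pairs. This state has one action, which ends the episode. It is never observed, so its reward keeps the prior $w(\bot)\sim\mathcal N(0,\theta)$.

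### 4.2 Properties of the model

On the tree, definition 1 is the only change needed.

**Theorem 3.** *Run exact SU on the tree with the optimistic reference policy in place of (2). For all $\theta,\beta>0$ and integers $t\ge1$,*

$$\mathbb P(T>t)\le\frac{40L\log(20(L+1))\,\big(1+\kappa(1+\log t)\big)}{t}.$$

*For fixed $\theta$ and $\beta$, the median of $T$ is therefore $O(L\log^2L)$.*

*Proof.* Consider an episode up to $T$, so that $\mu=0$. The model has at most $L+1$ maximal paths from the root.

The path of the reference policy ends in an unobserved pair. Indeed, an observed final DOWN has $\sigma<\sqrt\theta$, whereas continuing UP until an unobserved pair collects at least $\sqrt\theta$. Thus $\langle d^\pi,w\rangle$ has variance at least $\theta$. By (3), $\langle d^{\hat\pi},w\rangle\ge\sqrt\theta$ with probability at least $0.15$.

Put $G^2=2\log(20(L+1))$. With probability at least $0.95$, the sum of $w$ along every maximal path is at most $G$ times its standard deviation. So with probability at least $0.1$, the pairs visited in the episode satisfy $\sum_z\sigma(z)^2\ge\theta/G^2$.

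Over $t$ episodes, each of the $2L$ pairs contributes at most $\theta+\beta(1+\log t)$ to these sums. Hence

$$\frac{0.1\,\theta}{G^2}\,\mathbb E\min(T,t)\le2L\big(\theta+\beta(1+\log t)\big).$$

The claim follows from $\mathbb E\min(T,t)\ge t\,\mathbb P(T>t)$. ∎

Every algorithm needs $\Omega(L)$ episodes, since its first move at each level is correct with probability one half. Theorem 3 is thus optimal up to logarithms.

For general MDPs, let $\mathrm{Reg}(K)=\sum_{t=1}^K\big(V^\star(s_0)-V^{\hat\pi_t}(s_0)\big)$.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $K\ge1$, $\delta\in(0,1)$, $\iota=\log(4NK/\delta)$, $\theta\ge1$ and $0<\beta\le1/H$. In every MDP of section 2, with probability at least $1-\delta$, SU$^+$ satisfies*

$$\mathrm{Reg}(K)\le C\Big(\frac{\iota K}{\sqrt\theta}+\iota^{5/2}N\sqrt\theta\Big).$$

*In particular, $\theta=\max\{1,K/(N\iota^{3/2})\}$ gives $\mathrm{Reg}(K)=O(\iota^{7/4}\sqrt{NK})$.*

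The proof is in appendix B. Its central step deals with the fact that the reference policy need never be executed. By (3), a favourable sample for the reference policy makes the executed policy look at least as good. The uncertainty of the former can therefore be charged to the estimation error of the latter.

### 4.3 Comparison to existing methods

Consider time-inhomogeneous MDPs with $S$ states, $A$ actions, horizon $H$ and per-step rewards in $[0,1]$. Then $N=SAH$, and undoing the rescaling multiplies the regret by $H$. The minimax lower bound is of order $\min\{\sqrt{H^3SAK},HK\}$ (Domingues et al., 2021; Zhang et al., 2025). Omitting logarithms, worst-case bounds for randomised and ensemble methods compare as follows.

| Method | Regret |
|---|---|
| RLSVI (Russo, 2019) | $H^3S^{3/2}\sqrt{AK}$ |
| Clipped RLSVI (Agrawal et al., 2021) | $H^{5/2}S\sqrt{AK}$ |
| Single seed randomisation (Xiong et al., 2022) | $\sqrt{H^3SAK}+H^4S^2A$ |
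| Optimistic posterior sampling (Tiapkin et al., 2022) | $\sqrt{H^3SAK}+H^3S^2A$ |
| Quantile ensembles (Cassel and Rosenberg, 2026) | $\sqrt{H^3SAK}+H^3S^2A$ |
| **SU$^+$** | $\sqrt{H^3SAK}$ |

Goo and Hong (2026) obtain the minimax leading term for the Bayesian regret of posterior sampling, also with a lower-order correction.

The optimistic algorithm of Zhang et al. (2025) is near-minimax for all $K$, and the survey of Chen et al. (2026) lists it as the only such algorithm. Its logarithmic factor is $\iota^{5/2}$, against $\iota^{7/4}$ here. For very large $K$, the expected regret bound $O(\sqrt{H^3SAK}+H^3S^2A\log^2K)$ of Zamir et al. (2026) is smaller than ours.

SU$^+$ retains the structure of SU. Its Q function is exactly Gaussian, nothing is clipped, and no planning follows the draw of $w$. The model, and hence $\pi$ and $\psi^\pi$, changes only $O(N\log K)$ times. The likelihood variance needs no inflation, although the prior must widen with $K$.

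Several ingredients come from earlier work. Fictitious states appear in Brafman and Tennenholtz (2002) and Tiapkin et al. (2022). The reward $w(\bot)$ acts like the shared random seed of Vaswani et al. (2020) and Xiong et al. (2022). Lemma 5 is a version of the quasi-optimism of Lee and Oh (2025). Lemma 6 adapts the anti-concentration arguments of Abeille and Lazaric (2017) and Russo (2019) to a single greedy step. The batches and the counting of profiles in lemma 8 follow Zhang et al. (2025).

## 5 Conclusion

The correlations in SU yield an exponential gain over factorised models, but the averaged reference policy keeps exploration exponentially slow. With an optimistic reference policy, one Gaussian sample and one greedy step per episode suffice for near-minimax regret. Determining the exact exponential rate in theorem 1, and extending theorem 4 to learnt embeddings, remain open.

## A Appendix to section 3: proofs of lemma 2 and theorem 1

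All episodes in this appendix have index at most $T$. Since $\mu=0$, rescaling $w$ does not affect behaviour, and we may take $\beta=1$ with $\kappa$ unchanged.

Let $X_k$ and $Y_k$ be the sampled Q values of UP and DOWN. Put $W_k=X_k+Y_k$ and $\Delta_k=X_k-Y_k$. Under the uniform reference policy,

$$X_k=w(k,\mathrm{UP})+\tfrac\gamma2\mathbf 1_{a_k>0}W_{k+1},\qquad Y_k=w(k,\mathrm{DOWN}).\tag{4}$$

So $X_k$ and $Y_k$ are independent, and

$$x_k=\frac1{a_k+\kappa}+\frac{\gamma^2}4\mathbf 1_{a_k>0}(x_{k+1}+y_{k+1}),\qquad y_k=\frac1{b_k+\kappa}.\tag{5}$$

Backward induction gives $x_k\le2/\kappa$.

### A.1 Proof of lemma 2

By (4), for $j<k$, the variable $\Delta_j$ is a non-negative multiple of $W_k$ plus a linear function of the weights at levels $j,\dots,k-1$. Thus $\Delta_k$ is conditionally independent of $(\Delta_j)_{j<k}$ given $W_k$. Also, $\rho_k$ is the correlation of $\Delta_{k-1}$ and $\Delta_k$. When $a_{k-1}=0$, both quantities vanish, since then $x_k=y_k$.

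Let $E=\{\Delta_j>0\text{ for all }j<k-1\}$, and define

$$f(v)=\mathbb P(\Delta_k>0\mid W_k=v),\qquad h(v)=\mathbb P(E\mid\Delta_{k-1}>0,\ W_k=v).$$

As $\mathrm{Cov}(\Delta_k,W_k)=x_k-y_k$, the function $f$ is non-decreasing if $x_k\ge y_k$ and non-increasing if $x_k\le y_k$.

We claim that $h$ is non-decreasing. Condition on $W_k=v$ and $X_{k-1}>Y_{k-1}$. The density of $X_{k-1}$ at $x$ is proportional to $\mathbb P(Y_{k-1}<x)$ times a Gaussian density whose variance is fixed and whose mean is non-decreasing in $v$. This family has monotone likelihood ratios, so $X_{k-1}$ increases stochastically with $v$.

Given also $X_{k-1}=x$, the variable $Y_{k-1}$ is a fixed Gaussian truncated to $(-\infty,x)$, which increases stochastically with $x$. Hence $W_{k-1}$ increases stochastically with $v$. The probability of $E$ given all weights at levels $k-1$ and beyond is a non-decreasing function of $W_{k-1}$. This proves the claim.

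Conditional independence now gives

$$p_k=\frac{\mathbb E[f(W_k)h(W_k)\mid\Delta_{k-1}>0]}{\mathbb E[h(W_k)\mid\Delta_{k-1}>0]}.$$

Two non-decreasing functions of one random variable have non-negative covariance. So if $x_k\ge y_k$,

$$p_k\ge\mathbb P(\Delta_k>0\mid\Delta_{k-1}>0)=\tfrac12+\tfrac1\pi\arcsin\rho_k,$$

by the formula for Gaussian quadrant probabilities. The inequality reverses when $f$ is non-increasing. ∎

### A.2 Proof of theorem 1

Put

$$c_+=\frac{2+\gamma^2}{2-\gamma^2},\qquad c_-=\Big(\frac{4+\gamma^2}{4-\gamma^2}\Big)^2.$$

Fix $c\in(c_+,4]$ close to $c_+$, and then a sufficiently small $\eta\le1/100$. Both depend only on $\gamma$ and $\varepsilon$. Constants in $O(\eta)$ are absolute. Set

$$D=\frac{\log L}{4\eta},\qquad m_0=\Big\lceil\frac{D+1+\kappa}{\eta}\Big\rceil.$$

For a given level, let $a(n)$ and $b(n)$ be its counts after $n$ visits, and let $p(i)$ be the value of $p_k$ at its $i$th visit. Then $M(n)=a(n)-\sum_{i\le n}p(i)$, frozen after the last visit, is a martingale for the filtration of observed transitions.

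By Hoeffding's lemma, $\exp(\pm8\eta M(n)-8\eta^2n)$ are supermartingales. Ville's inequality shows that, with probability at least $1-2/L$,

$$|M(n)|\le\eta n+D\quad\text{for all levels and all }n.$$

Call this event $\mathcal E$. On $\mathcal E$, for $n\ge m_0$, $0\le l\le n$ and $q\in[0,1]$,

$$\begin{aligned}
p(i)\ge q\text{ for all }l+1<i\le n&\implies a(n)-a(l)\ge q(n-l)-4\eta n,\\
p(i)\le q\text{ for all }l+1<i\le n&\implies a(n)-a(l)\le q(n-l)+4\eta n.
\end{aligned}\tag{6}$$

The proof has five stages. All except (IV) are deterministic arguments on $\mathcal E$.

**(I) UP receives almost half of the visits.** Let $n=n_k\ge m_0$, and let $l\le n$ be the last index with $a(l)\ge b(l)$. For $l+1<i\le n$ we have $a(i-1)<b(i-1)$. At visit $i$, (5) therefore gives $x_k>y_k$, and so $p(i)\ge1/2$. By (6),

$$a_k\ge(\tfrac12-4\eta)n_k\qquad\text{whenever }n_k\ge m_0.\tag{7}$$

In particular $T$ is finite, because $n_0\ge3^Lm_0$ would force $a_{L-1}>0$.

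**(II) Upper bounds on the variances.** Put $C_0=2m_0^{3/2}/\kappa$ and

$$F(v)=\frac cv+\frac{C_0}{v^{3/2}},\qquad G(v)=\frac1{F(v)},$$

with $F(0)=\infty$ and $G(0)=0$. Writing $u=C_0/\sqrt v$, we have $G'(v)=(c+3u/2)/(c+u)^2\in(0,1]$. So $G$ is increasing and 1-Lipschitz.

We prove by backward induction on $k$, simultaneously for all episodes, that

$$x_k\le F(a_k),\tag{8}$$

$$y_k\le(1-18\eta)^{-3/2}F(a_k)\qquad\text{if }n_k\ge m_0.\tag{9}$$

At level $L-1$, (8) holds because $a_{L-1}=0$.

*From (8) to (9) at level $k$.* Let $n=n_k\ge m_0$, and let $l\le n$ be the last index with $b(l)+\kappa\ge G(a(l))$. The index $0$ qualifies. At each visit $i$ with $l+1<i\le n$, we have $y_k>F(a(i-1))\ge x_k$, so $p(i)\le1/2$. By (6),

$$a(n)-a(l)\le b(n)-b(l)+8\eta n.$$

The properties of $G$ now give

$$b(n)+\kappa\ge G(a(l))+b(n)-b(l)\ge G\big(a(l)+b(n)-b(l)\big)\ge G\big(a(n)-8\eta n\big).$$

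By (7), $a(n)-8\eta n\ge(1-18\eta)a(n)$, and (9) follows.

*From level $k$ to (8) at level $k-1$.* Let $n=n_k=a_{k-1}$. If $n<m_0$, then $F(n)\ge2/\kappa\ge x_{k-1}$.

Otherwise let $\bar x$ be the right side of (9), which bounds both $x_k$ and $y_k$. Then

$$\min(a_k,n/2)\,(\bar x+y_k)\le a_k\bar x+b_ky_k\le a_k\bar x+1.$$

The first inequality uses $\bar x\ge y_k$ if $a_k\ge n/2$, and $b_k>a_k$ otherwise. Combining this with (5) and (7),

$$n\,x_{k-1}\le1+\frac{\gamma^2}2(1+O(\eta))\Big(1+c+\frac{\sqrt2\,C_0}{\sqrt n}\Big).$$

Since $c>c_+$, we have $1+\gamma^2(1+c)/2<c$. Also $\gamma^2/\sqrt2<1$. For small $\eta$, the right side is therefore at most $c+C_0/\sqrt n=nF(n)$. This completes the induction.

**(III) The upper bound in (i).** Let $m_1=\max\{m_0,\lceil(C_0/\eta)^2\rceil\}$. The hypotheses on $\kappa$ give $\log m_1=o(\sqrt L)$. By (7)–(9),

$$\max(x_k,y_k)\le\frac{c+O(\eta)}{a_k}\qquad\text{whenever }n_k\ge m_1.\tag{10}$$

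As $y_k=1/(b_k+\kappa)$ and $\kappa\le\eta n_k$, this implies

$$\frac{a_k}{n_k}\le\frac c{1+c}+O(\eta)\le\frac{2+\gamma^2}4+\frac\varepsilon2.\tag{11}$$

The last step uses $c_+/(1+c_+)=(2+\gamma^2)/4$.

**(IV) The lower bound in (ii).** We find $k_0=L-o(L)$ such that, with probability $1-o(1)$, we have $n_{k_0}\ge m_1$ at the start of episode $T$. Multiplying (11) over $k<k_0$ then gives the lower bound on $T=n_0+1$.

Let $k_1=L-\lceil20\kappa+\sqrt L\rceil$. At the first visit to a level, $x_k=y_k$. By lemma 2, the first moves at successive levels are therefore independent fair coins. Each first move DOWN at a level $k\ge k_1$ ends a distinct episode that precedes $T$ and visits $k_1$. By the weak law of large numbers, $n_{k_1}\ge6\kappa$ at the start of episode $T$ with probability $1-o(1)$.

Put

$$\ell=\lceil\log_2(4m_1/\kappa)\rceil,\qquad B=\lceil10\log m_1\rceil,\qquad k_0=k_1-B\ell.$$

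Both $B$ and $\ell$ are $o(\sqrt L)$, so $k_0=L-o(L)$. Split levels $k_0,\dots,k_1-1$ into $B$ blocks of length $\ell$. Consider any episode that starts with $n_{k_0}<m_1$ and $n_{k_1}\ge6\kappa$.

Suppose that $x_i>y_i$ throughout a block $\{j,\dots,j+\ell-1\}$. By (5), $x_i\le1/n_{j+\ell}+x_{i+1}/2$ for $j\le i\le j+\ell-2$. Thus

$$y_j<x_j\le\frac2{n_{j+\ell}}+\frac{4\cdot2^{-\ell}}\kappa\le\frac3{n_{j+\ell}}.$$

It follows that $b_j\ge n_{j+\ell}/3-\kappa\ge n_{j+\ell}/6$, and so $n_j\ge\frac76n_{j+\ell}$.

All these counts lie in $[1,m_1]$, so at most $7\log m_1$ blocks are of this kind. Each remaining block contains a level with $p_i\le1/2$. Given that the episode reaches $k_0$, it therefore reaches $k_1$ with probability at most $2^{-3\log m_1}\le m_1^{-2}$.

At most $m_1$ episodes reach $k_0$ while $n_{k_0}<m_1$. Hence the probability that episode $T$ starts with $n_{k_0}<m_1$ and $n_{k_1}\ge6\kappa$ is at most $1/m_1=o(1)$, as required.

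**(V) The lower bound in (i) and the upper bound in (ii).** Define $c_0=1$ and $c_{i+1}=1+\gamma^2(1+\sqrt{c_i})^2/4$. This sequence increases to $c_-$, the unique fixed point of the recursion. If $a_k,\dots,a_{k+i-1}$ are positive, then

$$x_k\ge\frac{c_i}{a_k+(i+1)\kappa}.$$

This follows by induction on $i$ from (5) and the Cauchy–Schwarz inequality

$$\frac{c_{i-1}}{a_{k+1}+i\kappa}+\frac1{b_{k+1}+\kappa}\ge\frac{(1+\sqrt{c_{i-1}})^2}{a_k+(i+1)\kappa}.$$

Choose $i$ with $c_i\ge c_--\eta$, and put $m_2=3^i(i+1)m_1$. If $n_k\ge m_2$, then (7) gives the required positivity, and $(i+1)\kappa\le\eta n_k$. Hence $x_k\ge(c_--O(\eta))/a_k$.

For $q\in[1/2,3/4]$, define

$$R(q)=\frac{\gamma\,\big(c_-/q-1/(1-q)\big)}{2\sqrt{2c_+\big(c_-/q+1/(1-q)\big)}}.$$

As $R(1/2)>0$, we may choose $q>q_\gamma>1/2$, depending only on $\gamma$, with $R(q)>\pi(q-1/2)$. For $\gamma=1$ we have $c_+=3$, $c_-=25/9$ and $R(9/16)>0.2>\pi/16$. By continuity, $q_1=9/16$ is admissible.

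Suppose that $k\ge1$, $n=n_k\ge m_2$ and $a_k\le qn$. Using (10) at level $k-1$ for the last inequality,

$$nx_k\ge\frac{c_-}q-O(\eta),\qquad ny_k\le\frac1{1-q},\qquad n(x_{k-1}+y_{k-1})\le2c+O(\eta).$$

The function $(x-y)/\sqrt{x+y}$ increases in $x>0$ and decreases in $y>0$. So $\rho_k\ge\pi(q-1/2)$ once $c-c_+$ and $\eta$ are small. Lemma 2 then gives $p_k\ge q$.

Set $m=\lceil m_2/\eta\rceil$, which has the order stated in the theorem. For $n=n_k\ge m$, let $l\le n$ be the last index with $l<m_2$ or $a(l)>ql$. Then $a(l)\ge ql-m_2$, and UP has probability at least $q$ at visits $l+2,\dots,n$. By (6), $a_k\ge(q-5\eta)n_k$. Taking $\eta$ so small that $q-5\eta>q_\gamma$ completes (i).

Finally, if $n_0\ge3m(q-5\eta)^{-L}$, then (7) at level $0$ and the preceding bound at later levels force $a_{L-1}>0$. Hence $T\le1+3m(q-5\eta)^{-L}$. Since $\log m=o(L)$, this is at most $q_\gamma^{-L}$ for large $L$. ∎

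## B Appendix to section 4: proof of theorem 4

Write $\tau=\sqrt\theta$ and $J=\lfloor\log_2K\rfloor+1$. Values without an argument are evaluated at $s_0$. We let $\mathbb E_t$ denote expectation given the history before episode $t$, and $\mathbb E_z$ expectation over a fresh outcome of $z$. The absolute constant $C$ may change between lines.

A pair is visited at most once per episode. We may therefore generate in advance $J$ independent batches of outcomes for each pair, of sizes $2^0,\dots,2^{J-1}$, and reveal the outcomes in order. We also generate independent standard Gaussian vectors $\xi_t\in\mathbb R^{N+1}$, and set $w_t=\mu_t+\sigma_t\xi_t$ coordinatewise. The index $t$ is omitted when one episode is considered.

For any policy $\pi'$, let $\chi(\pi')$ be its probability of reaching $\bot$ in the model, so that

$$\chi(\pi')=d^{\pi'}(\bot)=\sum_{z\ne\bot}\frac{d^{\pi'}(z)}{n(z)+1}.$$

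If $n(z)\ge1$, then

$$\sigma(z)\le\sqrt{\frac{2\beta}{n(z)+1}}\le\frac\tau{n(z)+1}+\frac\beta{2\tau}.$$

The final bound also holds if $n(z)=0$, when $\sigma(z)=\tau$. Since $\sigma(\bot)=\tau$ and $\beta H\le1$,

$$\langle d^{\pi'},\sigma\rangle\le2\tau\chi(\pi')+1/\tau\le3\tau.\tag{12}$$

### B.1 From the reference policy to the executed policy

**Lemma 5.** *With probability at least $1-\delta/4$, the reference policy of every episode satisfies*

$$\langle d^\pi,\mu+\sigma\rangle\ge V^\star-\iota/\tau.\tag{13}$$

*Proof.* Put $\alpha=\iota/\tau$. The claim is trivial if $\alpha\ge1$. Otherwise define

$$g(v)=-\frac{1-\alpha}\alpha\log(1-\alpha v),\qquad v\in[0,1].$$

Then $g(0)=0$ and $1-\alpha\le g'\le1$.

For a batch $(r_i,s_i')_{i\le n}$ of $z$, the product

$$\prod_{i\le n}\frac{1-\alpha(r_i+V^\star(s_i'))}{1-\alpha Q^\star(z)}$$

is positive and has mean one. By Markov's inequality, all $NJ$ such products are at most $e^\iota$, except with probability $NJe^{-\iota}\le\delta/4$. Taking logarithms,

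$$\sum_ig(r_i+V^\star(s_i'))\ge n\,g(Q^\star(z))-(\tau-\iota).$$

As $g(r+v)\le r+g(v)$ and $g\le1\le\iota$, we obtain

$$\frac{\tau+\sum_i\big(r_i+g(V^\star(s_i'))\big)}{n+1}\ge g(Q^\star(z)).$$

This also holds for $n=0$.

Since $\kappa\le1$, we have $\mu(z)\ge\sum_ir_i/(n+1)$. By backward induction, the optimal model value for the reward $\mu+\sigma$ is at least $g(V^\star(s))\ge(1-\alpha)V^\star(s)$ at every state. ∎

**Lemma 6.** *Let $Y=\langle d^{\hat\pi},w\rangle$. If (13) holds in episode $t$, then*

$$\mathbb E_t[V^\star-V^{\hat\pi}]\le C\big(\iota/\tau+\mathbb E_t(Y-V^{\hat\pi})_+\big).$$

*Proof.* The reference policy is fixed before $w$ is drawn. Hence $X=\langle d^\pi,w\rangle$ is Gaussian, with mean $\bar X=\langle d^\pi,\mu\rangle$ and standard deviation $v\ge\tau\chi(\pi)$. By (12) and (13),

$$V^\star\le\bar X+2v+2\iota/\tau.$$

By (3), $Y\ge X$. Therefore

$$\mathbb E_t[V^\star-V^{\hat\pi}]\le2v+2\iota/\tau+\mathbb E_t(Y-V^{\hat\pi})_+.$$

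Since $V^{\hat\pi}\le V^\star$, we also have

$$(X-\bar X-2v)_+\le(Y-V^{\hat\pi})_++2\iota/\tau.$$

The expectation of the left side is a positive absolute constant times $v$. Substituting the resulting bound on $v$ proves the claim. ∎

### B.2 Estimation error of the executed policy

Put $\Gamma=\sqrt{2\iota}$ and $\lambda=1/(2\Gamma\tau)\le1$. Let $u(s)$ be the model value of $\hat\pi$ when real pairs have reward $\lambda\mu$ and $\bot$ has reward one. Then $u(s_0)=\lambda\langle d^{\hat\pi},\mu\rangle+\chi(\hat\pi)$, and (12) gives

$$Y\le\frac{u(s_0)}\lambda+\frac\Gamma\tau+3\tau(\|\xi\|_\infty-\Gamma)_+.\tag{14}$$

For a non-empty batch, $\mu(z)\le\frac1n\sum_ir_i$, and each recorded successor has weight at most $1/n$. Backward induction shows that the model value for the reward $\mu$ is at most $U$. Consequently $0\le u\le\lambda U+1$.

Put $f(r,s')=\lambda r+u(s')$. For $z=(s,\hat\pi(s))$ with $n=n(z)\ge1$, the same bounds on the weights give

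$$u(s)\le\frac1n\Big(1+\sum_{i\le n}f(r_i,s_i')\Big).\tag{15}$$

If $n(z)=0$, then $u(s)=1$. Define

$$\epsilon(s)=\big(u(s)-\log\mathbb E_ze^{f}\big)_+,\qquad Z=\min\Big\{1,\sum_h\epsilon(S_h)\Big\},$$

where the sum runs over the non-terminal states $S_1=s_0,S_2,\dots$ of the real episode.

**Lemma 7.** *In every episode, $u(s_0)/\lambda-V^{\hat\pi}\le\lambda+15\,\mathbb E_t[Z\mid w]/\lambda$.*

*Proof.* Condition on the history and on $w$. Let $R_{<h}$ be the reward collected before step $h$, and $R$ the total reward. Put $M_h=\exp(\lambda R_{<h}+u(S_h))$. As $R_{<h}+U(S_h)\le1$, we have $M_h\le e^2$. Before termination,

$$\mathbb E[M_{h+1}\mid\text{past}]\ge M_he^{-\epsilon(S_h)}\ge M_h-e^2\epsilon(S_h).$$

Let $\nu$ be the first $h$ such that $S_h$ is terminal or $\sum_{i\le h}\epsilon(S_i)>1$. Then $\sum_{h<\nu}\epsilon(S_h)\le Z$ and $M_\nu\le e^{\lambda R}+e^2Z$. Optional stopping yields

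$$1+u(s_0)\le M_1\le\mathbb Ee^{\lambda R}+2e^2\,\mathbb EZ\le1+\lambda V^{\hat\pi}+\lambda^2+15\,\mathbb EZ.\qquad∎$$

**Lemma 8.** *With probability at least $1-\delta/4$, we have $\sum_{t\le K}Z_t\le CN\iota^2$.*

*Proof.* For $0\le j<J$, let

$$D_t(z,j)=\sum_{(r,s')\text{ in batch }j\text{ of }z}\big(f_t(r,s')-\log\mathbb E_ze^{f_t}\big).$$

Each pair is visited at most once with $n(z)=0$, and then $\epsilon\le1$. It is visited at most $2^{j+1}$ times with $n(z)=2^j$. At each such visit, (15) gives $\epsilon\le2^{-j}(1+D_t(z,j)_+)$. Thus

$$\sum_tZ_t\le N+2NJ+2\sum_{z,j}\max_{t\le K}D_t(z,j)_+.\tag{16}$$

Call the array $(n_t(z))_{t,z}$ the *profile*. It is non-decreasing in $t$, so it is determined by the numbers $|\{t:n_t(z)\ge2^j\}|$. There are at most $(K+1)^{NJ}$ profiles. A *selection* assigns to each $(z,j)$ an index $t(z,j)\in\{0,\dots,K\}$, where we set $D_0=0$. There are $(K+1)^{NJ}$ selections.

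Condition on all the $\xi_t$. Fix a deterministic profile and a selection, and compute every $u_t$ from the batches that this profile prescribes, whether or not it is the realised profile. The reference policy, its sampled Q values, the greedy policy and $u_t$ are all obtained by backward induction. So $u_t(s')$ depends only on the batches of $s'$ and later states.

In particular, on the possible outcomes of $(s,a)$, the function $f_t$ depends only on batches of states strictly after $s$. We may therefore integrate out the batches one at a time, starting with the earliest state. Each batch enters exactly one of the factors that remain, and that factor has conditional mean one. Hence

$$\mathbb E\exp\Big(\sum_{z,j}D_{t(z,j)}(z,j)\Big)=1.$$

Apply Markov's inequality and a union bound over profiles and selections. With probability at least $1-\delta/4$, the last sum in (16) is at most $2NJ\log(K+1)+\log(4/\delta)$. The claim follows from $J\le2\iota$. ∎

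### B.3 Proof of theorem 4

The Gaussian tail bound gives

$$\mathbb E(\|\xi\|_\infty-\Gamma)_+\le(N+1)e^{-\Gamma^2/2}\le1/K.$$

Combining this with (14) and lemmas 6 and 7, every episode in which (13) holds satisfies

$$\mathbb E_t[V^\star-V^{\hat\pi_t}]\le C\Big(\frac\iota\tau+\tau\sqrt\iota\;\mathbb E_tZ_t+\frac\tau K\Big).\tag{17}$$

For adapted variables $I_t\in[0,1]$, we have $\mathbb E_te^{I_t}\le e^{2\mathbb E_tI_t}$ and $\mathbb E_te^{-I_t}\le e^{-\mathbb E_tI_t/2}$. By Markov's inequality, each of the bounds

$$\mathrm{Reg}(K)\le2\sum_t\mathbb E_t[V^\star-V^{\hat\pi_t}]+\iota,\qquad\sum_t\mathbb E_tZ_t\le2\sum_tZ_t+2\iota$$

therefore fails with probability at most $e^{-\iota}\le\delta/4$.

With probability at least $1-\delta$, both bounds hold together with the conclusions of lemmas 5 and 8. Summing (17) then gives

$$\mathrm{Reg}(K)\le C\big(\iota K/\tau+\iota^{5/2}N\tau\big).$$

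If $K\ge N\iota^{3/2}$, the stated choice of $\theta$ makes both terms equal to $\iota^{7/4}\sqrt{NK}$. Otherwise $\mathrm{Reg}(K)\le K\le\iota^{3/4}\sqrt{NK}$. ∎
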